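\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\pos}[1]{\left[#1\right]_+}

\begin{document}

\title{A Short Proof of the Exact Design of\\
Support-Constrained Randomized Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized response on the integers can be confined to reports within distance $t$ of the input, with $(\varepsilon,\delta)$-privacy required for inputs at most $H$ apart. Zamani, Sadeghi, and Skoglund found the feasible radii and the channel of least distortion at each of them. Their proof computes the privacy defect in three regimes, compares the regimes, and optimizes in each separately. We prove the same theorem from one sum. One minus the defect is a sum over the reports shared by two inputs, and moving the inputs apart only deletes terms. Counting the surviving terms turns privacy into two linear inequalities, valid at every radius, from which the optimum is read off. One further identity shows that the optimal radius is unique and always equals $\max\{H,\lceil(H/\delta-e^\varepsilon)/2\rceil\}$, so no search over radii is needed.
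\end{abstract}

\section{Introduction}

Randomized response protects a private value by sometimes reporting a different one~\cite{warner1965}. When the values are integers, distant reports cost more than nearby ones, and it is natural to randomize only inside a window around the input. The designer must then choose the width of the window and the probability of a truthful report.

Zamani, Sadeghi, and Skoglund solved this problem under approximate privacy for inputs at most $H$ apart~\cite[Theorem~1]{zamani2026exact}. Their argument tracks the probability mass that violates the likelihood-ratio bound. This mass has two sources, and it takes a different form in each of three geometric regimes. We track the mass that respects the bound. Every shared report contributes the same amount to it, with the single exception of the truthful report.

Our first contribution is a short, self-contained proof of their theorem at full strength. The worst pair of inputs is identified before the sum is evaluated, so no formulas from different regimes have to be compared. A single optimization then covers all radii.

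Our second contribution is a closed form for the optimal radius. It replaces the list of up to $\lfloor H/2\rfloor+1$ candidates in~\cite[Corollary~5]{zamani2026exact}. This is an addition to the theorem and is not used in its proof.

The following sections review earlier work, fix the model, state the privacy constraint and the design results, and work through an example. All proofs are in the appendix.

\section{Related Work and Positioning}

The model and Theorem~\ref{thm:joint} are due to~\cite{zamani2026exact}. The proof there splits the defect into support leakage and overlap excess, and passes through three-branch formulas for the pairwise defect and for its maximum over the protected pairs. A longer study by the same authors restates the theorem after the same two formulas, again with a search over the radius~\cite{zamani2026robust}. Their paper on sparse kernels evaluates the defect report by report for arbitrary supports~\cite[Proposition~4]{zamani2026kernel} and observes that the resulting expressions on the line are nondecreasing in the separation. The terms of our sum are the complements of those contributions. For $t\geq H$, the quantity $2t+e^\varepsilon$ and the two affine functions behind~\eqref{eq:two} already occur in~\cite{zamani2026exact}. We show that the same two inequalities govern every radius.

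Two general facts lie behind our argument, and neither is new. Writing one minus the hockey-stick divergence as a sum of minima is standard; see, for example,~\cite{sason2016}. That the largest shift is the worst one for symmetric noise decreasing away from zero is a result of Sommer et al.~\cite[Theorem~15]{sommer2021}. We do not invoke that result, because for the present channel it is visible in the sum of minima.

The channel can also be viewed as integer noise added to a query of sensitivity $H$, the setting of Geng and Viswanath~\cite{geng2016}. Its continuous analogue, uniform noise with an atom at the origin, arises as an optimal law for $(0,\delta)$-privacy in the work of Geng et al.~\cite{geng2019}.

\section{Relational Local Privacy and Overlap Mass}

Throughout, $\varepsilon>0$, $0<\delta<1$, and the integer $H\geq1$ are fixed. The defect of a channel $M$ from $\Z$ to $\Z$ at an ordered pair of inputs is
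\begin{equation}
\Delta(x,x')=\sum_{y\in\Z}\pos{M(y\mid x)-e^\varepsilon M(y\mid x')}.
\end{equation}
We call $M$ \emph{private} if $\Delta(x,x')\leq\delta$ whenever $1\leq|x-x'|\leq H$. Since $u-\pos{u-v}=\min\{u,v\}$ and each row of $M$ sums to one,
\begin{equation}
1-\Delta(x,x')=\sum_{y\in\Z}\min\{M(y\mid x),e^\varepsilon M(y\mid x')\}.
\label{eq:overlap}
\end{equation}
We call this sum the \emph{overlap mass}. Privacy says that it is at least $1-\delta$ for every protected pair.

\section{Exact Constraint for Sparse Randomized Response}

Sparse randomized response with integer radius $t\geq1$ is the channel
\begin{equation}
M(y\mid x)=
\begin{cases}
p, & y=x,\\
q, & 1\leq|y-x|\leq t,\\
0, & |y-x|>t,
\end{cases}
\label{eq:channel}
\end{equation}
with $p+2tq=1$ and $p\geq q\geq0$. The \emph{admissible} values of $q$ are thus $0\leq q\leq1/(2t+1)$. The distortion, or expected distance between report and input, is
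\begin{equation}
D=2q(1+\cdots+t)=qt(t+1).
\label{eq:distortion}
\end{equation}

A truthful report is shared with an input at distance $H$ only when $t\geq H$. We record this by setting
\begin{equation}
w_t=
\begin{cases}
e^\varepsilon, & t\geq H,\\
1, & t<H,
\end{cases}
\qquad a_t=2t+w_t.
\label{eq:weight}
\end{equation}
With this notation, the privacy constraint has the same form at every radius.

\begin{proposition}
\label{prop:two}
For every $t\geq1$ and every admissible $q$, the channel~\eqref{eq:channel} is private if and only if
\begin{equation}
Hq\leq\delta\qquad\text{and}\qquad(a_t-H)q\geq1-\delta.
\label{eq:two}
\end{equation}
\end{proposition}

See Appendix~\ref{proof:two} for the proof.

\section{Joint Privacy--Distortion Design}

Call a radius \emph{feasible} if some admissible $q$ makes the channel private. The second inequality in~\eqref{eq:two} supplies the smallest possible $q$, and the first decides whether that value is allowed. This gives the design theorem.

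\begin{theorem}[Zamani, Sadeghi, and Skoglund~\cite{zamani2026exact}]
\label{thm:joint}
A radius $t$ is feasible if and only if $\delta\geq H/a_t$. At a feasible radius, the unique private channel~\eqref{eq:channel} of least distortion has
\begin{equation}
q_t^*=\frac{1-\delta}{a_t-H},\qquad p_t^*=1-2tq_t^*.
\label{eq:qstar}
\end{equation}
Feasible radii exist, and $D_t^*=q_t^*t(t+1)$ attains its minimum over them. The minimizing radii, together with~\eqref{eq:qstar}, are the globally optimal designs.
\end{theorem}

See Appendix~\ref{proof:joint} for the proof.

If $H>2t$, then $H/a_t=H/(2t+1)\geq1>\delta$. Substituting~\eqref{eq:weight} therefore gives exactly the three branches stated in~\cite{zamani2026exact}:
\begin{equation*}
q_t^*=
\begin{cases}
\dfrac{1-\delta}{2t+e^\varepsilon-H}, & H\leq t,\ \ \delta\geq\dfrac{H}{2t+e^\varepsilon},\\[2ex]
\dfrac{1-\delta}{2t+1-H}, & t<H\leq2t,\ \ \delta\geq\dfrac{H}{2t+1},\\[2ex]
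\text{infeasible}, & \text{otherwise}.
\end{cases}
\end{equation*}

The theorem leaves a minimization over $t$. In~\cite{zamani2026exact}, differentiation shows that the first feasible radius $t_0\geq H$ beats all larger ones. This settles the matter when $\delta<H/(2H-1)$, since no radius below $H$ is then feasible. For larger $\delta$, the feasible radii below $H$ are kept there as candidates. They are in fact never optimal.

\begin{corollary}
\label{cor:radius}
For all $\varepsilon>0$, $\delta\in(0,1)$, and integers $H\geq1$, the unique optimal radius is
\begin{equation}
t_0=\max\left\{H,\left\lceil\frac{H/\delta-e^\varepsilon}{2}\right\rceil\right\}.
\label{eq:radius}
\end{equation}
\end{corollary}

See Appendix~\ref{proof:radius} for the proof.

\section{Numerical Illustration}

Take $(\varepsilon,H,\delta)=(1,3,0.45)$, the running example of~\cite{zamani2026exact}. Equations~\eqref{eq:radius} and~\eqref{eq:qstar} give $t=3$ and $q\approx0.09618$. For the inputs $0$ and $1$, the shared reports are $-2,\ldots,3$, and the overlap mass is
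\begin{equation*}
q+q+e^\varepsilon q+q+q+q\approx0.7424.
\end{equation*}
Each unit of further separation deletes the leftmost term. At separation three, what remains is $(e^\varepsilon+3)q=0.55=1-\delta$.

Now relax the target to $\delta=0.7$. The radius $t=2$ becomes feasible, but
\begin{equation*}
D_2^*=0.9,\qquad D_3^*\approx0.630,\qquad D_4^*\approx0.777.
\end{equation*}
The optimum stays at $t=3$, as Corollary~\ref{cor:radius} requires.

\section{Design Implications and Scope}

The original proof is elementary, and the gain here lies in the steps that are no longer needed. There is no decomposition of the defect and no formula for it at a general separation~\cite[Appendix~B]{zamani2026exact}. The comparison across regimes, with its subcases on the sign of $p-e^\varepsilon q$~\cite[Appendix~C]{zamani2026exact}, becomes the deletion of nonnegative terms. The separate minimizations of a V-shaped defect and an affine defect~\cite[Appendix~D]{zamani2026exact} become one comparison of the endpoints of an interval. What is left of the regimes is the definition~\eqref{eq:weight} and a remark about an empty sum. The closing growth argument for attainment is the same as in~\cite{zamani2026exact}.

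For a designer,~\eqref{eq:radius} and~\eqref{eq:qstar} specify the optimal channel outright. As in~\cite{zamani2026exact}, optimality is within the family~\eqref{eq:channel}, and only inputs at most $H$ apart are protected.

\section{Conclusion}

Counting shared reports reduces the privacy of support-constrained randomized response to two linear inequalities. They give the feasible radii and the optimal probabilities in one step, and one further identity gives the optimal radius.

\appendix[Proofs]

\subsection{Proof of Proposition~\ref{prop:two}}\label{proof:two}

The channel is unchanged by shifting or reflecting $\Z$, so it suffices to check the pairs $(0,h)$ with $1\leq h\leq H$. Only the reports $h-t\leq y\leq t$ can contribute to~\eqref{eq:overlap}, and each has $M(y\mid h)\geq q$. Such a report therefore contributes
\begin{equation*}
q\quad\text{if }y\neq0,\qquad\quad
\min\{p,e^\varepsilon q\}\quad\text{if }y=0.
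\end{equation*}
These values do not depend on $h$, so increasing $h$ only deletes nonnegative terms. Hence the channel is private if and only if the sum at $h=H$ is at least $1-\delta$.

If $H>2t$, this sum is empty and $a_t\leq H$, so privacy and~\eqref{eq:two} both fail. Otherwise the sum has $2t-H+1$ terms and includes $y=0$ exactly when $t\geq H$. Since $\min\{p,q\}=q$ and $p=1-2tq$, it equals
\begin{equation*}
(2t-H)q+\min\{p,w_tq\}=\min\{1-Hq,\,(a_t-H)q\}.
\end{equation*}
This is at least $1-\delta$ exactly when~\eqref{eq:two} holds.\qed

\subsection{Proof of Theorem~\ref{thm:joint}}\label{proof:joint}

If the channel is private, then~\eqref{eq:two} forces $a_t>H$ and
\begin{equation*}
q_t^*=\frac{1-\delta}{a_t-H}\leq q\leq\frac{\delta}{H}.
\end{equation*}
Cross-multiplying the two fractions gives $\delta\geq H/a_t$. Conversely, if $\delta\geq H/a_t$, then $a_t>H$ and
\begin{equation*}
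0<q_t^*\leq\frac{1-H/a_t}{a_t-H}=\frac1{a_t}
\leq\min\left\{\frac1{2t+1},\frac{\delta}{H}\right\}.
\end{equation*}
So $q_t^*$ is admissible and satisfies~\eqref{eq:two}. It is the smallest such value, and hence the unique minimizer of~\eqref{eq:distortion}.

For $t\geq H$ we have $a_t=2t+e^\varepsilon$. Thus every large radius is feasible and $D_t^*=(1-\delta)t(t+1)/(a_t-H)\to\infty$, so $D_t^*$ attains its minimum. Minimizing first over $q$ and then over $t$ gives the global optimum.\qed

\subsection{Proof of Corollary~\ref{cor:radius}}\label{proof:radius}

By Theorem~\ref{thm:joint}, a radius $t\geq H$ is feasible exactly when $t\geq t_0$. Minimizing $D_t^*$ over the feasible radii is the same as maximizing
\begin{align*}
F(t)&=\frac{H(1-\delta)}{D_t^*}=\frac{H(2t+w_t-H)}{t(t+1)}\\
&=1-\Bigl(1-\frac Ht\Bigr)\Bigl(1-\frac H{t+1}\Bigr)+\frac{H(w_t-1)}{t(t+1)}.
\end{align*}
For $t\geq H$, the two factors of the product are nonnegative and increasing, and the last term is strictly decreasing. So $t_0$ is strictly better than every larger radius.

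If some $t<H$ is feasible, then so is $H$, because $a_t<a_H$; hence $t_0=H$. At such a $t$ both factors are nonpositive and $w_t=1$, so
\begin{equation*}
F(t)\leq1<1+\frac{e^\varepsilon-1}{H+1}=F(H).
\end{equation*}
Thus $t_0$ is also strictly better than every smaller feasible radius.\qed

\begin{thebibliography}{9}

\bibitem{warner1965}
S.~L. Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{J. Amer. Statist. Assoc.}, vol.~60, no.~309, pp.~63--69, 1965.

\bibitem{zamani2026exact}
A.~Zamani, P.~Sadeghi, and M.~Skoglund, ``Exact privacy--distortion design of support-constrained randomized response,'' arXiv:2610.15972, 2026.

\bibitem{zamani2026robust}
A.~Zamani, P.~Sadeghi, and M.~Skoglund, ``Support-constrained local randomizers for robust private distribution learning,'' arXiv:2611.30812, 2026.

\bibitem{zamani2026kernel}
A.~Zamani, P.~Sadeghi, and M.~Skoglund, ``Sparse kernel mechanisms for locally differentially private discrete channels,'' arXiv:2610.07993, 2026.

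\bibitem{sason2016}
I.~Sason and S.~Verd\'u, ``$f$-divergence inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, pp.~5973--6006, 2016.

\bibitem{sommer2021}
D.~M. Sommer, L.~Abfalterer, S.~Zingg, and E.~Mohammadi, ``Learning numeric optimal differentially private truncated additive mechanisms,'' arXiv:2107.12957, 2021.

\bibitem{geng2016}
Q.~Geng and P.~Viswanath, ``Optimal noise adding mechanisms for approximate differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, pp.~952--969, 2016.

\bibitem{geng2019}
Q.~Geng, W.~Ding, R.~Guo, and S.~Kumar, ``Optimal noise-adding mechanism in additive differential privacy,'' in \emph{Proc. AISTATS}, 2019, arXiv:1809.10224.

\end{thebibliography}

\end{document}
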